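\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\bX{\mathbf{X}} \def\bG{\mathbf{G}} \def\bQ{\mathbf{Q}}
\def\bB{\mathbf{B}} \def\bM{\mathbf{M}} \def\bP{\mathbf{P}}
\def\bI{\mathbf{I}} \def\by{\mathbf{y}}
\def\bbeta{\bm{\beta}} \def\beps{\bm{\varepsilon}} \def\bSigma{\bm{\Sigma}}
\def\cI{\mathcal{I}} \def\cJ{\mathcal{J}} \def\cL{\mathcal{L}} \def\cT{\mathcal{T}}
\def\E{\mathbb{E}} \def\R{\mathbb{R}}
\def\Etest{\mathcal{E}_{\mathtt{test}}}
\def\Etrain{\mathcal{E}_{\mathtt{train}}}
\def\Btrain{\bB_{\mathtt{train}}}
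\def\Btest{\bB_{\mathtt{test}}}
\def\Bnorm{\bB_{\mathtt{norm}}}
\DeclareMathOperator{\tr}{tr}

\title{Near-Interpolators: Short Proofs of the\\ Trade-Off Formula and of Rapid Norm Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two main theorems of Wang, Sonthalia and Hu on linear regression below the noise floor, when the covariance has eigenvalues $i^{-\alpha}$ with $\alpha>1$. Their exact trade-off between training and test error is obtained by removing one feature from the Gram matrix and taking the trace of two identities. No limit theorem for random matrices and no formula for the ridge risk is assumed. Their bound $\E\|\bbeta\|^2=\Omega(n^\alpha)$ is obtained from one projection and the Cauchy--Schwarz inequality. This second argument applies to every near-interpolator and uses only second moments. We also correct three slips in the printed trade-off theorem, and prove that the trade-off strictly worsens as $\alpha$ grows.
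\end{abstract}

\section{INTRODUCTION}

A regressor whose training error is below the noise variance has fitted part of the noise. \emph{What does this cost in test error, and what does it cost in norm?}

For regressors that fit all of the noise, the first question led to the notions of benign \citep{bartlett} and tempered \citep{mallinar} overfitting. \citet{wsh} addressed both questions for ridge regression at a prescribed positive training error, with Gaussian data and power-law spectra. Their Theorem~1.5 gives the limiting test error, and their Theorem~1.6 says that the expected squared norm is $\Omega(n^\alpha)$. The first is derived from the eigenlearning equations of \citet{simon}. The second uses the first, together with a rescaled Marchenko--Pastur law and its derivative.

\textbf{Our results}. We prove both theorems directly (Theorems~\ref{thm:tradeoff} and~\ref{thm:norm}), and independently of each other. The most advanced inputs are a moment inequality for sums of independent variables and the law of large numbers.

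\textbf{Implications}. The shorter arguments give somewhat more. The errors converge in mean and almost surely, with only a finite variance required of the noise. The norm bound holds for any estimator and needs no Gaussianity. Ridge regression attains its order $n^\alpha$, with a constant that we compute.

\subsection{Related works}

\textbf{Exact risk of ridge regression}. The risk formulas below are known. Versions appear in \citet{dobriban}, \citet{jacot} and \citet{simon}. Rigorous theories that allow power-law spectra and very small regularizers are due to \citet{cheng} and \citet{misiakiewicz}.

\textbf{Rank-one methods}. Our starting point is the resolvent argument of \citet{silverstein}; see \citet{yaskov} for a short isotropic version. The idea of studying ridge regression by removing one eigenfeature at a time is found in \citet{jacot} and \citet{simon}.

\textbf{Near interpolation}. \citet{ghosh} use weak duality to bound the excess test error of near-interpolators from below. \citet{zhou} bound the test error from above in terms of the training error and the norm. Section~\ref{sec:related} compares these works with ours.

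\subsection{Notations}

Let $n\to\infty$ and $p=p(n)$, with $n/p\to\gamma_*\in[0,\infty)$. We read $1/0$ as $\infty$. The columns of $\bX\in\R^{p\times n}$ are i.i.d.\ copies of a random vector $X$. Put $\bSigma=\E[XX^\top]$ and $\hat\bSigma=n^{-1}\bX\bX^\top$. The labels are $\by=\bX^\top\bbeta^\star+\beps$, where $\bbeta^\star$ is deterministic and may depend on $n$. The vector $\beps$ is independent of $\bX$ and lists the first $n$ terms of an i.i.d.\ sequence with mean $0$ and variance $\sigma^2\in(0,\infty)$. The two errors are
\[
\Etrain(\bbeta)=\tfrac1n\|\by-\bX^\top\bbeta\|^2,
\qquad
\Etest(\bbeta)=\sigma^2+\|\bSigma^{1/2}(\bbeta-\bbeta^\star)\|^2 .
\]
The ridge regressor $\hat\bbeta_\varrho$ minimizes $\Etrain(\bbeta)+\varrho\|\bbeta\|^2$. We write $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $\|U\|_{L^a}=(\E|U|^a)^{1/a}$.

\subsection{Our contributions}

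\begin{assumption}[Power-law spectra]\label{as:power}
$\bSigma=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_i=i^{-\alpha}$, for a fixed $\alpha>1$.
\end{assumption}

\begin{definition}
For $k>0$, put
\[
\cI(k)=\int_0^{1/\gamma_*}\frac{dx}{1+kx^\alpha},
\qquad
\cJ(k)=\int_0^{1/\gamma_*}\frac{dx}{(1+kx^\alpha)^2}.
\]
\end{definition}

For $\gamma_*>0$ these are the hypergeometric expressions $\gamma_*^{-1}\,{}_2F_1(j,\frac1\alpha;1+\frac1\alpha;-k\gamma_*^{-\alpha})$, $j=1,2$, used by \citet{wsh}. To see this, substitute $x=t^{1/\alpha}/\gamma_*$ and compare with Euler's integral ${}_2F_1(j,c;1+c;-z)=c\int_0^1t^{c-1}(1+zt)^{-j}dt$.

\begin{theorem}[Exact trade-off formula]\label{thm:tradeoff}
Let Assumption~\ref{as:power} hold, with $X\sim\mathcal N(0,\bSigma)$ and $\sup_n\|\bbeta^\star\|<\infty$. Fix $\tau$ with $\max(0,1-1/\gamma_*)<\tau/\sigma^2<1$. Exactly one $k>0$ satisfies
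\[
\cI(k)<1\qquad\text{and}\qquad \sigma^2\,\frac{(1-\cI(k))^2}{1-\cJ(k)}=\tau .
\]
Put $r=k(1-\cI(k))$ and $\varrho_n=rn^{-\alpha}$. Then, in $L^1$ and almost surely,
\[
\Etrain(\hat\bbeta_{\varrho_n})\to\tau,
\qquad
\Etest(\hat\bbeta_{\varrho_n})\to\Etest^*:=\frac{\sigma^2}{1-\cJ(k)} .
\]
For fixed $\tau$, $\sigma^2$ and $\gamma_*$, the limit $\Etest^*$ is strictly increasing in $\alpha$.
\end{theorem}

\begin{theorem}[Rapid norm growth]\label{thm:norm}
Let Assumption~\ref{as:power} hold. If $\bbeta_n\in\R^p$ are any random vectors with $\limsup_n\E[\Etrain(\bbeta_n)]\le\tau<\sigma^2$, then
\[
\liminf_{n\to\infty}\;n^{-\alpha}\,\E\|\bbeta_n\|^2\ \ge\ \sigma^2(\alpha-1)\Big(\frac{\sigma-\sqrt\tau}{2\sigma}\Big)^{\alpha+1}.
\]
\end{theorem}

Theorem~1.6 of \citet{wsh} is the special case of ridge regressors on Gaussian data.

\begin{remark}[Three corrections]
Theorem~\ref{thm:tradeoff} is Theorem~1.5 of \citet{wsh} with the following changes.
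\begin{enumerate}
\item The printed definition of $r$ lacks the factor $k$. The factor is present in their Proposition~3.2.
\item The printed range is $0<\tau<\sigma^2$, which agrees with ours when $\gamma_*\le1$. When $\gamma_*>1$ a restriction is forced. The part of $\beps$ orthogonal to the rows of $\bX$ cannot be fitted, so every estimator has $\E[\Etrain]\ge\sigma^2(1-p/n)$. By Section~\ref{sec:tradeoff}, no $k>0$ attains the endpoint either.
\item The printed statement has $\Etest^*$ ``decreasing'' in $\alpha$. Their abstract and their Section~6 say that larger $\alpha$ is worse, and that is the true direction. Fixing $k$ instead of $\tau$ does not rescue the printed word, since $\cJ(k)$ has order $k^{-1/\alpha}$ for large $k$.
\end{enumerate}
\end{remark}

\subsection{Organization}

Section~\ref{sec:primer} contains the one concentration inequality that we need. Sections~\ref{sec:tradeoff} and~\ref{sec:norm} prove Theorems~\ref{thm:tradeoff} and~\ref{thm:norm}, with the calculus of $\cI$ and $\cJ$ placed in Appendix~\ref{app:curve}. Sections~\ref{sec:related} and~\ref{sec:discussion} discuss earlier proofs and the scope of ours.

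\section{PRIMER ON RANDOM QUADRATIC FORMS}\label{sec:primer}

The following inequality is standard.

\begin{lemma}\label{lem:quad}
Let $\bB\in\R^{n\times n}$ be symmetric. Let $v$ be either $\mathcal N(0,\bI_n/n)$ or uniform on the unit sphere. For each $a\ge2$ there is a constant $C_a$, depending only on $a$, with
\[
\big\|v^\top\bB v-\tfrac1n\tr\bB\big\|_{L^a}\le C_a\|\bB\|_F/n .
\]
\end{lemma}

\begin{proof}
In the Gaussian case the variable is $\frac1n\sum_jb_j(z_j^2-1)$, where the $b_j$ are the eigenvalues of $\bB$ and the $z_j$ are independent standard normals. Apply the Marcinkiewicz--Zygmund inequality in the form $\|\sum_j\xi_j\|_{L^a}^2\le C_a\sum_j\|\xi_j\|_{L^a}^2$, valid for independent centered $\xi_j$.

For the sphere, write $g\sim\mathcal N(0,\bI_n/n)$ as $\|g\|v$, with independent factors. Put $\bB_0=\bB-\frac1n(\tr\bB)\bI_n$. Since $\E\|g\|^{2a}\ge1$, we have $\|v^\top\bB_0v\|_{L^a}\le\|g^\top\bB_0g\|_{L^a}$. Now use $\tr\bB_0=0$ and $\|\bB_0\|_F\le\|\bB\|_F$.
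\end{proof}

\begin{definition}
A random variable depending on $n$, and possibly on $i\le p$, is \emph{tame} if each of its absolute moments is bounded uniformly in $n$ and $i$. Put $\delta=n^{-1/(4\alpha)}$, and write $U\approx V$ if $(U-V)/\delta$ is tame.
\end{definition}

By H\"older's inequality, a relation $U\approx V$ may be multiplied by a tame variable. By Minkowski's inequality, it may be summed over $i$ against deterministic nonnegative weights of bounded total. A tame variable times a negative power of $n$ tends to $0$ in $L^1$, and also almost surely by Markov's inequality and Borel--Cantelli.

\section{INTERPOLATION-GENERALIZATION TRADE-OFF}\label{sec:tradeoff}

Theorem~\ref{thm:tradeoff} is the combination of the next two propositions. Where $\cI(k)<1$, so that also $\cJ(k)<1$, write $\cT(k)=(1-\cI(k))^2/(1-\cJ(k))$.

\begin{proposition}[Limits]\label{prop:limits}
Take the data model of Theorem~\ref{thm:tradeoff} and any $k>0$ with $\cI(k)<1$. Put $r=k(1-\cI(k))$, $\varrho_n=rn^{-\alpha}$ and $\hat\bbeta=\hat\bbeta_{\varrho_n}$. Then, in $L^1$ and almost surely,
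\[
\Etrain(\hat\bbeta)\to\sigma^2\cT(k),\qquad
\Etest(\hat\bbeta)\to\frac{\sigma^2}{1-\cJ(k)},\qquad
n^{-\alpha}\|\hat\bbeta\|^2\to\frac{\sigma^2}{k}\cdot\frac{\cI(k)-\cJ(k)}{1-\cJ(k)} .
\]
\end{proposition}

\begin{proposition}[Shape of the curve]\label{prop:curve}
The function $\cT$ is an increasing bijection from $\{k>0:\cI(k)<1\}$ onto the interval $(\max(0,1-1/\gamma_*),1)$. If $\gamma_*$ and the value of $\cT(k)$ are held fixed, then $\cJ(k)$ is strictly increasing in $\alpha$.
\end{proposition}

The second is proved in Appendix~\ref{app:curve}. We now prove the first. Constants may depend on $\alpha$, $k$ and the sequence $p(n)$, but never on $n$ or $i$.

\subsection{Removing one feature}

Let $g_1,\dots,g_p\in\R^n$ be the rows of $n^{-1/2}\bSigma^{-1/2}\bX$. They are independent with law $\mathcal N(0,\bI_n/n)$. With $d_i=(i/n)^\alpha$, put
\[
\bG=n^{\alpha-1}\bX^\top\bX=\sum_{i=1}^p\frac{g_ig_i^\top}{d_i},\qquad
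\bQ=(\bG+r\bI_n)^{-1},\qquad
m=\tfrac1n\tr\bQ,\qquad s=\tfrac1n\tr\bQ^2 .
\]
Define $\bQ_i$ like $\bQ$ but without the $i$-th term of $\bG$, and put $q_i=g_i^\top\bQ_ig_i$ and $s_i=g_i^\top\bQ_i^2g_i$. From $\bQ^{-1}\bQ_ig_i=(1+q_i/d_i)g_i$ we get the Sherman--Morrison identity
\begin{equation}\label{eq:sm}
h_i:=\frac{\bQ g_i}{d_i}=\frac{\bQ_ig_i}{d_i+q_i}.
\end{equation}

All the $q_i$ will be close to one number $\mu=\mu_n>0$, defined by $\phi(\mu)=1$, where
\[
\phi(t)=rt+\frac1n\sum_{i=1}^p\frac{t}{d_i+t}\qquad(t\ge0).
\]
We have $\phi(0)=0$ and $\phi'\ge r$. Comparing the monotone sum with its integral gives $\phi(1/k)\to r/k+\cI(k)=1$, and hence $\mu\to1/k$. With $\cL_i=\mu/(d_i+\mu)$, the same comparison gives
\[
\cI_n:=\frac1n\sum_i\cL_i=1-r\mu\to\cI(k),\qquad
\cJ_n:=\frac1n\sum_i\cL_i^2\to\cJ(k).
\]

\begin{lemma}\label{lem:loo}
We have $s_i\approx s$, $m\approx\mu$ and $\theta_i:=(d_i+\mu)/(d_i+q_i)\approx1$.
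\end{lemma}

\begin{proof}
Both $\bQ$ and $\bQ_i$ have operator norm at most $1/r$, and $\bQ_i-\bQ$ has rank at most one. So $\bQ_i-\bQ$ and $\bQ_i^2-\bQ^2=\bQ_i(\bQ_i-\bQ)+(\bQ_i-\bQ)\bQ$ have bounded traces. Since $g_i$ is independent of $\bQ_i$, Lemma~\ref{lem:quad} gives
\begin{equation}\label{eq:conc}
\|q_i-m\|_{L^a}+\|s_i-s\|_{L^a}\le C_an^{-1/2}\qquad(a\ge2).
\end{equation}

By \eqref{eq:sm}, the trace of $\bI_n=r\bQ+\bQ\bG$ reads
\[
1=rm+\frac1n\sum_i\frac{q_i}{d_i+q_i}.
\]
Replacing $q_i$ by $m$ changes the $i$-th fraction by at most $\min(1,|q_i-m|/d_i)$. Hence
\begin{equation}\label{eq:cap}
r\|m-\mu\|_{L^a}\le\|\phi(m)-1\|_{L^a}
\le\frac1n\sum_i\min\Big(1,\frac{C_a}{\sqrt n\,d_i}\Big)
\le\int_0^\infty\min\Big(1,\frac{C_a}{\sqrt n\,x^\alpha}\Big)dx=O(\delta^2).
\end{equation}
Thus $q_i\approx m\approx\mu$. By Markov's inequality, $\Pr(q_i<\mu/2)$ decays faster than every power of $n$, uniformly in $i$. Since $d_i\ge n^{-\alpha}$, it follows that
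\[
\frac1{d_i+q_i}\le\frac2\mu+n^\alpha\,\mathbf 1\{q_i<\mu/2\}
\]
is tame. Therefore $\theta_i-1=(\mu-q_i)/(d_i+q_i)\approx0$.
\end{proof}

\subsection{Three traces}

The noise will enter the training error, the test error and the norm through the matrices
\[
\Btrain=r^2\bQ^2,\qquad
\Btest=\sum_ih_ih_i^\top,\qquad
\Bnorm=\sum_id_ih_ih_i^\top=\bQ\bG\bQ .
\]

\begin{lemma}\label{lem:traces}
Each of these matrices satisfies $\frac1n\|\bB\|_F\approx0$, and
\[
\tfrac1n\tr\Btrain\approx\frac{(1-\cI_n)^2}{1-\cJ_n},\qquad
\tfrac1n\tr\Btest\approx\frac{\cJ_n}{1-\cJ_n},\qquad
\tfrac1n\tr\Bnorm\approx\frac{\mu(\cI_n-\cJ_n)}{1-\cJ_n}.
\]
\end{lemma}

\begin{proof}
Put $W=s/\mu^2$, which is bounded. By \eqref{eq:sm} and Lemma~\ref{lem:loo},
\[
\|h_i\|^2/\cL_i^2=s_i\theta_i^2/\mu^2\approx W .
\]
Sum this against the weights $\cL_i^2/n$, and against the weights $d_i\cL_i^2/n=\mu(\cL_i-\cL_i^2)/n$, to get
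\[
\tfrac1n\tr\Btest\approx W\cJ_n,\qquad
\tfrac1n\tr\Bnorm\approx W\mu(\cI_n-\cJ_n).
\]
Also $\frac1n\tr\Btrain=W(1-\cI_n)^2$, because $r\mu=1-\cI_n$. To find $W$, take the trace of $\bQ=r\bQ^2+\bQ\bG\bQ$:
\[
\mu\approx m=rs+\tfrac1n\tr\Bnorm\approx W\mu(1-\cI_n)+W\mu(\cI_n-\cJ_n)=W\mu(1-\cJ_n).
\]
Since $\mu$ and $1-\cJ_n\ge r\mu$ are bounded away from $0$, we obtain $W\approx1/(1-\cJ_n)$, and the three traces follow.

The Frobenius bound is clear for $\Btrain\preceq\bI_n$ and $\Bnorm\preceq\bI_n/r$. For $\Btest$, note that $d_i>n^{-1/4}$ when $i>\delta n$, so $\sum_{i>\delta n}h_ih_i^\top\preceq n^{1/4}\Bnorm$. As $\|h_i\|^2$ is tame,
\[
\tfrac1n\|\Btest\|_F\le\frac1n\sum_{i\le\delta n}\|h_i\|^2+\frac{n^{-1/4}}{r}\approx0 .\qedhere
\]
\end{proof}

\subsection{Noise and signal}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
The ridge solution is $\hat\bbeta=n^{\alpha-1}\bX\bQ\by$. The quantities $\Etrain(\hat\bbeta)$, $\Etest(\hat\bbeta)-\sigma^2$ and $n^{-\alpha}\|\hat\bbeta\|^2$ are the squared lengths of the vectors
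\begin{align*}
n^{-1/2}(\by-\bX^\top\hat\bbeta)&=n^{-1/2}\,r\bQ\beps+n^{-1/2}\bX^\top\bM\bbeta^\star,\\
\bSigma^{1/2}(\hat\bbeta-\bbeta^\star)&=n^{-1/2}\,(h_i^\top\beps)_{i\le p}-\bSigma^{1/2}\bM\bbeta^\star,\\
n^{-\alpha/2}\hat\bbeta&=n^{-1/2}\,(d_i^{1/2}h_i^\top\beps)_{i\le p}+n^{-\alpha/2}(\bI_p-\bM)\bbeta^\star,
\end{align*}
where $\bM=\bI_p-n^{\alpha-1}\bX\bQ\bX^\top=\varrho_n(\hat\bSigma+\varrho_n\bI_p)^{-1}$. Each is a noise term plus a signal term.

\emph{Noise}. The squared lengths of the noise terms are $\frac1n\|\beps\|^2\cdot u^\top\bB u$, where $\bB$ runs over the three matrices above and $u=\beps/\|\beps\|$. (If $\beps=0$, let $u$ be a fixed unit vector.) Applying one orthogonal map to all the $g_i$ preserves their joint law and conjugates $\bB$. So the law of $v^\top\bB v$ is the same for every unit vector $v$. Hence $u^\top\bB u$ is independent of $\beps$, and has the law it would have if $u$ were uniform on the sphere and independent of $\bX$.

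By Lemmas~\ref{lem:quad} and~\ref{lem:traces}, we get $u^\top\bB u\approx c_n$, where $c_n$ is the corresponding deterministic fraction in Lemma~\ref{lem:traces}. The independent factor $\frac1n\|\beps\|^2$ tends to $\sigma^2$ in $L^1$ and almost surely. The product therefore tends to $\sigma^2\lim c_n$ in both senses. These are the claimed limits.

\emph{Signal}. We have $0\preceq\bM\preceq\bI_p$ and $\bM\hat\bSigma\bM\preceq\varrho_n\bI_p$. So the first and third signal terms have squared lengths at most $rn^{-\alpha}\|\bbeta^\star\|^2$ and $n^{-\alpha}\|\bbeta^\star\|^2$. For the second, \eqref{eq:sm} gives $\bM_{ii}=1-g_i^\top h_i=d_i/(d_i+q_i)$. Using $\bM^2\preceq\bM$ and $\lambda_id_i=n^{-\alpha}$,
\begin{equation}\label{eq:bias}
\|\bSigma^{1/2}\bM\|_F^2\le\sum_i\lambda_i\bM_{ii}
=n^{1-\alpha}\cdot\frac1{n\mu}\sum_i\cL_i\theta_i .
\end{equation}
The last factor is tame and $\alpha>1$. Thus all three squared lengths tend to $0$ in $L^1$ and almost surely. By Cauchy--Schwarz, so do the cross terms between noise and signal.
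\end{proof}

\section{RAPID NORM GROWTH}\label{sec:norm}

Much of the noise is orthogonal to the leading features, and only the weak features can fit that part.

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Put $\eta=(\sigma-\sqrt\tau)/(2\sigma)$, $j=\lceil\eta n\rceil$ and $\tau_n=\E[\Etrain(\bbeta_n)]$. We may assume $\E\|\bbeta_n\|^2<\infty$. Let $\bP$ be the orthogonal projection onto the vectors in $\R^n$ that are orthogonal to $\bX^\top\bbeta^\star$ and to the rows of $\bX$ with index at most $j$. Put $v=\bP\beps=\bP\by$. Since $\beps$ is independent of $\bX$,
\[
\sigma^2(n-j-1)\le\E\|v\|^2\le\sigma^2n,
\qquad
\E\|\bX v\|^2=\sigma^2\,\E\|\bX\bP\|_F^2\le\sigma^2n\sum_{i>j}\lambda_i .
\]
Take expectations in the identity
\[
\|v\|^2=\langle v,\by\rangle=\langle v,\by-\bX^\top\bbeta_n\rangle+\langle\bX v,\bbeta_n\rangle,
\]
apply Cauchy--Schwarz to both terms, and divide by $\sigma n$. As $\sum_{i>j}\lambda_i\le(\eta n)^{1-\alpha}/(\alpha-1)$, this gives
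\[
\sigma\Big(1-\frac{j+1}n\Big)-\sqrt{\tau_n}\ \le\ \Big(\frac{\eta^{1-\alpha}}{\alpha-1}\cdot n^{-\alpha}\,\E\|\bbeta_n\|^2\Big)^{1/2}.
\]
The lower limit of the left side is at least $\sigma(1-\eta)-\sqrt\tau=\sigma\eta>0$. Squaring finishes the proof.
\end{proof}

\begin{remark}
Proposition~1.7 of \citet{wsh} also follows. It asserts $\E\|\hat\bbeta_{rn^{-\alpha}}\|^2=\Omega(n^\alpha)$ for possibly non-Gaussian data, under hypotheses that include Assumption~\ref{as:power} and $\lim\frac1n\E\tr(\bG\bQ^2)>0$. Because $r^2\bQ^2\preceq\bI_n-2r\bG\bQ^2$, the latter keeps the expected training error bounded away from $\sigma^2$ when $\bbeta^\star=0$. So Theorem~\ref{thm:norm} applies. Adding a signal can only increase $\E\|\hat\bbeta\|^2$, since the cross term has mean zero.
\end{remark}

\section{ADDITIONAL RELATED WORKS AND NOVELTY OF THE PROOFS}\label{sec:related}

\emph{Earlier routes to the trade-off}. \citet{wsh} take the training and test error formulas as given, and refer to \citet{jacot} for their validity on Gaussian data. The error term in the risk theorem of the latter involves a polynomial in $\tr(\bSigma)/(\varrho\sqrt n)$. This ratio diverges at $\varrho=rn^{-\alpha}$, so that theorem as stated does not cover the present regime. The results of \citet{dobriban} concern bounded spectra and a fixed regularizer, whereas the rescaled covariance $n^\alpha\bSigma$ is unbounded.

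The regime is covered by \citet{cheng}, who treat the noise-averaged test error under a condition on $\|\bSigma^{-1/2}\bbeta^\star\|$. The proof of their Theorem~1 occupies about forty pages. \citet{misiakiewicz} remove that condition and include the training error, using deterministic equivalents for higher-order matrix functionals. Both theories allow far more general designs than ours and have sharper rates.

\emph{Where the saving comes from}. The identity \eqref{eq:sm}, the estimate \eqref{eq:conc} and the use of trace identities are classical. Our contribution is to show that they suffice here, thanks to three observations. Capping each error at $1$ in \eqref{eq:cap} handles the unbounded spectrum and arbitrarily large $p$, with no estimate of extreme eigenvalues. The crude bound \eqref{eq:bias} removes the bias, so no matrix-valued deterministic equivalent is needed. Rotation invariance reduces arbitrary noise to Lemma~\ref{lem:quad}.

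\emph{Earlier routes to norm growth}. \citet{wsh} bound the ridge norm by a derivative involving a Stieltjes transform, show that its limit is positive, and compare regularizers through the trade-off theorem. For Gaussian data and Gaussian noise, a high-probability norm bound can also be read off from Theorem~2 of \citet{zhou}, which rests on Gordon's comparison inequality. Splitting the spectrum into a head and a tail is a standard device \citep{mendelson,bartlett,koehler}. Our Cauchy--Schwarz step is a form of the weak duality used by \citet{ghosh} for the excess risk. Their argument goes through a ridge solution and the eigenvalues of the Gram matrix. Testing against $\bP\beps$ makes both unnecessary.

\section{DISCUSSION AND LIMITATIONS}\label{sec:discussion}

\emph{Other designs}. Section~\ref{sec:tradeoff} uses Gaussianity for the independence of the rows $g_i$, for Lemma~\ref{lem:quad}, and for the rotation argument. Independence of the rows is essential to the method. It would be interesting to find an equally short proof for kernel features, which are dependent.

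\textbf{Limitations}. We have not optimized the rate $\delta$. The bound \eqref{eq:bias} shows that the bias vanishes without identifying its order. The experiments of \citet{wsh} on neural networks are outside the scope of these proofs.

\appendix

\section{Proof of Proposition~\ref{prop:curve}: the shape of the curve}\label{app:curve}

Write $\cL(x)=1/(1+kx^\alpha)$. All integrals are over $(0,1/\gamma_*)$.

\emph{The bijection}. As $k$ runs over $(0,\infty)$, both $\cI$ and $\cJ$ decrease continuously and strictly from $1/\gamma_*$ to $0$, and $\cJ<\cI$. So $\{\cI<1\}$ is an interval $(k_{\mathtt{crit}},\infty)$. Since $k\,\partial_k\cL=-\cL(1-\cL)$, on this interval
\[
\frac k2\,\frac{d}{dk}\log\cT=\frac{\int\cL(1-\cL)}{1-\cI}-\frac{\int\cL^2(1-\cL)}{1-\cJ}>0,
\]
because the first fraction has the larger numerator and the smaller denominator. As $k\to\infty$ we have $\cT\to1$. Now let $k\downarrow k_{\mathtt{crit}}$. If $\gamma_*\le1$, then $\cI\to1$ and $\cT\le1-\cI\to0$. If $\gamma_*>1$, then $k_{\mathtt{crit}}=0$ and $\cI,\cJ\to1/\gamma_*$, so $\cT\to1-1/\gamma_*$.

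\emph{Dependence on $\alpha$}. We use the classical single-crossing argument \citep{karlin}. Fix $k$ with $\cI(k)<1$. Let $\tilde\alpha>\alpha$, and mark the functions belonging to $\tilde\alpha$ with a tilde. Choose $k_1$ with $\tilde\cI(k_1)=\cI(k)$, and put $\tilde\cL(x)=1/(1+k_1x^{\tilde\alpha})$.

The decreasing functions $\cL$ and $\tilde\cL$ agree at exactly one point of $(0,\infty)$. Call their common value $\ell$. To the left of that point $\tilde\cL>\cL>\ell$, and to the right $\tilde\cL<\cL<\ell$. Since $\int(\tilde\cL-\cL)=0$,
\[
\tilde\cJ(k_1)-\cJ(k)=\int(\tilde\cL-\cL)(\tilde\cL+\cL-2\ell)>0 .
\]
Hence $\tilde\cT(k_1)>\cT(k)$. The solution $k_2$ of $\tilde\cT(k_2)=\cT(k)$ therefore satisfies $k_2<k_1$, and so $\tilde\cJ(k_2)>\tilde\cJ(k_1)>\cJ(k)$. \qed

\end{document}
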